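# SHARP BUDGET THRESHOLDS FOR THE WORST-CASE OPPORTUNITY COST OF THE ENHANCED UPPER CONFIDENCE BOUND PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The enhanced upper confidence bound (EUCB) procedure keeps a positive probability of correct selection with a budget linear in the number $k$ of alternatives. Its sample optimality under the expected opportunity cost (EOC) was suggested by experiments and left open. We show that this property fails. We consider independent normal alternatives with variances at most $\bar\sigma^2$, and a first stage that takes a fraction $p\in(0,1)$ of the budget. At every linear budget, the worst-case EOC has order $\sqrt{\log k}$, even when the variances are equal and the best mean leads by a fixed gap $\delta>0$. The threshold budget for vanishing worst-case EOC is $\bar\sigma^2k\log\log k/(p\delta^2)$ with this gap, and $2k\log k/(p\log\log k)$ without a gap assumption. Both constants are sharp. If the procedure instead selects the most sampled alternative, a linear budget keeps its EOC bounded with no gap assumption.

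## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation to search a finite set of alternatives for the largest mean. Fixed-precision procedures sample until they can give a statistical guarantee (Kim and Nelson 2001). Fixed-budget procedures distribute a given number $N$ of observations (Chen et al. 2000; Chick and Inoue 2001). The latter are usually judged by the probability of correct selection (PCS) or by the expected opportunity cost (EOC), which also measures how bad an incorrect selection is.

When the number $k$ of alternatives is large, the main concern is how fast $N$ must grow. Hong et al. (2022) showed that a knockout tournament keeps the PCS away from zero with $N=O(k)$, a property called sample optimality. Li et al. (2025a) proved it for greedy procedures by a boundary-crossing argument. Li et al. (2025b) proved it for upper confidence bound (UCB) procedures that use a deterministic bonus and select the most sampled alternative.

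Huang et al. (2025) proposed the enhanced UCB (EUCB) procedure. It samples according to the sample mean plus one estimated standard error, and finally selects the largest sample mean. They established its PCS sample optimality under a fixed mean gap and bounded variances. They also reported EOC sample optimality in experiments, and listed its proof and the probability of good selection as open problems.

In this paper, we answer the EOC question in the negative and determine the budget that EUCB needs. Suppose that the alternatives are independent and normal with variances at most $\bar\sigma^2$, and that the first stage takes a limiting fraction $p\in(0,1)$ of the budget. As $k\to\infty$, we prove the following.

- At any linear budget, the worst-case EOC has order $\sqrt{\log k}$, even with a fixed gap and a common variance (Theorem 1).
- With a gap $\delta>0$ and $N\sim\lambda k\log\log k$, it equals $(\log k)^{(1-p\lambda\delta^2/\bar\sigma^2)/2+o(1)}$ (Theorem 2).
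- Without a gap, the threshold is $N\sim(2/p)\,k\log k/\log\log k$. With a larger constant, the worst-case EOC vanishes. With a smaller one, EUCB can lose $\bar\sigma/60$ with probability bounded away from zero (Theorem 3).
- At $N=ck$, selecting the most sampled alternative gives a limiting worst-case EOC of $O(\bar\sigma/\sqrt c)$ for fixed $p$, with no gap assumption (Theorem 4).

The failure comes from the estimated variance. At termination, all confidence bounds but one lie below a common level. A sample mean can be close to that level only if its bonus is small. Among many poor alternatives, some have both a high sample mean and a tiny sample variance, and one of these can win the final comparison.

Wu and Zhou (2018) showed that estimation errors from a fixed initial sample can slow optimal computing budget allocation when $k$ is fixed. Bubeck et al. (2011) compared selection rules after classical UCB sampling. For bounded rewards, they bounded the EOC of the most sampled alternative by $O(\sqrt{k\log N/N})$, which diverges at a linear budget. The order $\sqrt{k/N}$ is known to be minimax over all procedures (Lattimore and Szepesvári 2020, Chapter 33). The contribution of Theorem 4 is that the unchanged EUCB allocation attains it.

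Section 2 formulates the problem, and Section 3 constructs the counterexample. Section 4 proves the two thresholds and analyzes the modified selection rule. Section 5 concludes.

## 2 PROBLEM STATEMENT

The observations $X_{i,n}\sim\mathcal N(\mu_i,\sigma_i^2)$, for $i=1,\dots,k$ and $n\ge1$, are independent. For $\delta\ge0$, let $\mathcal C_k(\delta)$ be the set of configurations with
$$\mu_1-\max_{i\ge2}\mu_i\ge\delta,\qquad 0<\sigma_i\le\bar\sigma\quad\text{for all } i.$$
For fixed $\delta>0$, this is Assumption 1 of Huang et al. (2025). Let $\bar X_i(n)$ and $S_i^2(n)$ be the sample mean and unbiased sample variance of the first $n$ observations, and put
$$U_i(n)=\bar X_i(n)+S_i(n)/\sqrt n .$$

**Algorithm 1** (EUCB; Huang et al. 2025, Algorithm 1). The inputs are the budget $N$ and a first-stage size $n_0\ge2$.

- *Stage 1.* Observe each alternative $n_0$ times and set $n_i=n_0$.
- *Stage 2.* Repeat $B=N-n_0k$ times: observe the alternative with the largest $U_i(n_i)$ and increase its $n_i$ by one.
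- *Selection.* Return $\hat i=\arg\max_i\bar X_i(n_i)$.

With $\Delta_i=\mu_1-\mu_i$, the worst-case EOC is
$$\mathrm{EOC}^*_k(\delta)=\sup_{\mathcal C_k(\delta)}\mathbb E[\Delta_{\hat i}].$$
Huang et al. (2025) do not formally define EOC sample optimality. We use a weak requirement, so that our negative answer also covers stronger ones.

**Definition 1** A procedure is **EOC sample optimal** for a gap $\delta$ if, for some constant $c$ and $N=ck$, we have $\limsup_{k\to\infty}\mathrm{EOC}_k^*(\delta)<\infty$.

## 3 ANALYSIS OF THE EUCB PROCEDURE AND A COUNTEREXAMPLE

We allow $n_0$ and $N$ to depend on $k$, subject to the following standing assumption.

**Assumption 1.** *We have $n_0\ge2$, and $n_0k/N\to p\in(0,1)$ as $k\to\infty$.*

By scaling, we take $\bar\sigma=1$ outside the theorem statements. Put $w=\log k$ and $\beta=B/k$, so that $\beta/n_0\to(1-p)/p$. The letters $C$ and $\kappa$ denote positive absolute constants that may change between occurrences. Asymptotic estimates are uniform over configurations. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

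### 3.1 Boundary-Crossing Times

Define
$$L_i(n)=\min_{n_0\le j\le n}U_i(j),\qquad T_i(\ell)=\inf\{n\ge n_0:U_i(n)<\ell\},\qquad \xi_i(\ell)=T_i(\ell)-n_0.$$
Thus $\xi_i(\ell)$ counts the $n\ge n_0$ with $L_i(n)\ge\ell$. Symbols without the subscript $i$ refer to a standard normal stream. For that stream, put $W_n=n\bar X(n)$ and $\nu(\ell)=\mathbb E\xi(\ell)$.

We use several standard facts. The mean $\bar X_i(n)$ is independent of the residuals of the first $n$ observations, and hence of $S_i(n)$ and $L_i(n)-\bar X_i(n)$. The exponential martingale gives
$$\Pr\Big\{\sup_{n\ge r}\bar X(n)\ge z\Big\}\le e^{-rz^2/2},\qquad z>0.\tag{1}$$
The Chernoff bound $(u^2e^{1-u^2})^{(n-1)/2}$ applies to $\Pr\{S(n)\le u\}$ for $u\le1$, and to $\Pr\{S(n)\ge u\}$ for $u\ge1$. Also $\Pr\{S(n)\le1\}\ge1/2$. Since $S^2(n)$ is an average of $n-1$ independent squared standard normals,
$$(0.48u)^{n-1}\le\Pr\{S(n)<u\}\le(\sqrt e\,u)^{n-1},\qquad 0<u\le1.\tag{2}$$
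Jensen's inequality gives $\mathbb Ee^{S^2(n)/4}\le\sqrt2$. Therefore, for all $\ell>0$,
$$\Pr\{U(n)\ge\ell\}\le3e^{-n\ell^2/16},\qquad\nu(\ell)\le48/\ell^2,\qquad\mathbb E\xi(\ell)^2\le C/\ell^4.\tag{3}$$
By dominated convergence, $\nu$ is continuous on $(0,\infty)$.

Finally, with $v=X_{n+1}-\bar X(n)$ and $g=S(n)/\sqrt n$, the usual updating formulas give
$$U(n+1)=\bar X(n)+\frac{v+\sqrt{(n^2-1)g^2+v^2}}{n+1}.\tag{4}$$
This identity holds for every alternative. As a function of $X_{n+1}$, the right side is increasing and has slope at most $2/(n+1)$. It equals $U(n)$ when $X_{n+1}=U(n)$.

The first lemma is an exact form of the boundary-crossing perspective of Li et al. (2025a). After $t$ steps of Stage 2, call $J=\arg\max_iU_i(n_i)$ the *leader*, and call $\Lambda(t)=\max_iL_i(n_i)$ the *level*. We write $\Lambda$ for the final level $\Lambda(B)$.

**Lemma 1.** *Almost surely, $\Lambda(t)$ is the $(t+1)$th largest of the numbers $L_i(n)$, counted with multiplicity, and it equals $L_J(n_J)$. Every $i\ne J$ has $n_i=T_i(\Lambda(t))$ and $U_i(n_i)=L_i(n_i)<\Lambda(t)$. Every $i$ has $U_i(n)\ge\Lambda(t)$ for $n_0\le n<n_i$. Moreover,*
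$$(J,n_J)=(j,n)\iff n-n_0+\sum_{i\ne j}\xi_i(L_j(n))=t.\tag{5}$$

*Proof.* Ties between different alternatives have probability zero. We show by induction that $U_i(n_i)=L_i(n_i)<L_J(n_J)$ for $i\ne J$. This holds initially, and it persists if the leader keeps the lead. If the leader loses the lead, its new index is below its old running minimum. Then all alternatives have $U_i=L_i$, and the claim holds again.

The procedure therefore merges the nonincreasing sequences $L_i(\cdot)$ in decreasing order, which gives the first assertions. The sum in (5) counts the terms that precede $L_j(n)$ in this merge. ∎

The next lemma shows that an alternative spends a constant fraction of its expected crossing time with its index above the boundary but its sample mean well below it.

**Lemma 2.** *There is an absolute constant $x_0>0$ such that the following hold whenever $0<x=\ell\sqrt{n_0}\le x_0$.*

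(a) $\nu(\ell)\ge0.08\,n_0/x$.

(b) $\Pr\{\xi(\ell)=j\}\ge\kappa/n_0$ *for* $j=0,1$.

(c) $\displaystyle\sum_{n_0\le n\le49/\ell^2}\Pr\{L(n)\ge\ell,\ \bar X(n)\le27\ell/28\}\ge\nu(\ell)/2000$.

*Proof.* We take $x_0\le0.08$ and omit the argument $\ell$.

(a) Let $T'=\inf\{n\ge n_0:W_n<n\ell\}$, so that $T'\le T$. Wald's identity gives
$$\ell\,\mathbb E(T'-n_0)\ge\mathbb E(W_{n_0}-n_0\ell)^+\ge\sqrt{n_0}\,\mathbb E(X_1-1)^+\ge0.08\sqrt{n_0}.$$

(b) We have $\Pr\{\xi=0\}\ge\Phi(-1)/2$. By (4), $v<0$ implies $U(n+1)\le U(n)-g/(n+1)$. Hence $\xi=1$ if
$$S(n_0)\in[\tfrac12,1],\qquad0\le U(n_0)-\ell<\frac1{2(n_0+1)\sqrt{n_0}},\qquad X_{n_0+1}<\bar X(n_0).$$
The first event has probability at least $\kappa$. Given such an $S(n_0)$, the second confines $\sqrt{n_0}\bar X(n_0)$ to a subinterval of $[-1,1]$ of length $1/(2n_0+2)$. The third then has conditional probability at least $\Phi(-1)$.

(c) Put $Q_n=\sum_{j\le n}X_j^2$, so that $nS^2(n)\le2Q_n$. If $T>n_0$, then $U(T-1)\ge\ell$. Consequently,
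$$\ell\xi\le|W_T|+(1+\sqrt2)\sqrt{Q_T}.$$
Wald's identities and (a) give $\mathbb EW_T^2=\mathbb EQ_T=\mathbb ET\le2\nu$. Thus $\ell^2\mathbb E\xi^2\le24\nu$, and so $\mathbb E[\xi;\xi>48/\ell^2]\le\nu/2$. With $R=\lfloor49/\ell^2\rfloor$, we obtain
$$\mathbb E[T;T\le R]\ge\nu/2.\tag{6}$$

Let $V_n=(n\ell-W_n-\sqrt n/2)^+$ and $A_n=\{T>n,\ n\ell-W_n\ge\sqrt n/4\}$. For $n<R$, the event $A_n$ implies the event in (c). We bound the conditional mean of $V_{n+1}^2-V_n^2$ on $\{T>n\}$.

- On $A_n$, we have $V_n\le S(n)\sqrt n$ and $V_{n+1}\le(V_n+\ell-X_{n+1})^+$. The conditional mean is at most $2\ell V_n+\ell^2+1\le30+14(S(n)-2)^+$.
- On $\{T>n\}\setminus A_n$, we have $V_n=0$ and $V_{n+1}\le(1-\sqrt n/4-X_{n+1})^+$.

Both $\mathbb E(S(n)-2)^+$ and $\mathbb E[((1-\sqrt n/4-X_1)^+)^2]$ are summable in $n$. Also $\mathbb EV_{n_0}^2\le2n_0$. Hence
$$\mathbb EV_{T\wedge R}^2\le30\sum_{n_0\le n<R}\Pr(A_n)+Cn_0.$$
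If $S(T)\ge3/4$, then $V_T\ge\sqrt T/4$. Since $\sum_nn\Pr\{S(n)<3/4\}<\infty$, inequality (6) yields
$$\nu/2\le480\sum_{n_0\le n<R}\Pr(A_n)+Cn_0.$$
By (a), the last term is at most $\nu/4$ when $x_0$ is small enough. ∎

We must pass from this time average to the state at the exact time $B$. The following renewal estimate does so, using the Bernoulli-part decomposition of McDonald (1980).

**Lemma 3.** *Let $Y_r$ be the sum of $r$ independent copies of a nonnegative integer variable $\xi$. Suppose that $\mathbb E\xi^2<\infty$ and $\Pr\{\xi=j\}\ge q>0$ for $j=0,1$. For integers $z$ and $1\le a<b$,*
$$\mathbb E\xi\sum_{r=a}^{b-1}\Pr\{Y_r=z\}\ge\Pr\{Y_a\le z<Y_b\}-\frac{\mathbb E\xi^2}{q^{3/2}\sqrt a}.$$

*Proof.* Represent each summand as a fair Bernoulli variable with probability $2q$, and as another variable otherwise. Let $K$ count the Bernoulli summands in $Y_a$. The largest atom of $\mathrm{Bin}(K,1/2)$ is at most $(K+1)^{-1/2}$. So the total variation distance between $Y_a$ and $Y_a+1$ is at most $\mathbb E(K+1)^{-1/2}\le(2qa)^{-1/2}$.

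Write $u(z)$ for the sum in the statement. Then $u(z)=\mathbb Ef(z-Y_a)$, where $f(z)=\sum_{0\le r<b-a}\Pr\{Y_r=z\}$ lies in $[0,1/q]$. Thus $|u(z)-u(z-1)|\le q^{-3/2}a^{-1/2}$. Finally,
$$\Pr\{Y_a\le z<Y_b\}=\sum_{j\ge0}u(z-j)\Pr\{\xi>j\}\le u(z)\,\mathbb E\xi+\frac{\mathbb E\xi^2}{q^{3/2}\sqrt a}.\qquad∎$$

### 3.2 The Counterexample

Our configuration consists of:

- the best alternative, with law $\mathcal N(\delta,1)$;
- $m$ *plateau* alternatives, with law $\mathcal N(0,1)$;
- $\lfloor k/2\rfloor$ *poor* alternatives, with law $\mathcal N(-G,s^2)$;
- *fillers* that bring the total to $k$, with law $\mathcal N(-k,1)$ or $\mathcal N(-1,k^{-2})$, whichever we prefer.

**Lemma 4.** *Fix $\gamma\in(0,2)$ and $s\in(0,1]$, and put $\eta=(2-\gamma)/12$. Suppose that $G=G(k)>0$ satisfies $n_0G^2\to\infty$ and that, for large $k$,*
$$n_0\le\frac{\gamma w}{\log w},\qquad\frac{G^2}{s^2}+\log(20s)\le\frac{\eta w}{4n_0^2}.\tag{7}$$
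*Then, for every large $k$, there is an $m$ such that, for all $\delta\ge0$,*
$$\Pr\{\hat i\text{ is poor}\}\ge\kappa\,\Phi(-1-\delta\sqrt{n_0}).$$

*Proof.* **Step 1: scales.** Set
$$x=k^{-\eta/n_0},\qquad y=e^{-1}(k\sqrt x)^{-1/n_0},\qquad h=\frac x{\sqrt{n_0}},\qquad\varepsilon=\frac y{\sqrt{n_0}}.$$
Then $x\ge k^{-1/12}$ and $x\to0$. Since $\gamma<2$,
$$\varepsilon/h\le k^{-(1-2\eta)/n_0}\le w^{-(1-2\eta)/\gamma}=o(w^{-1/2}).\tag{8}$$
Choose $h'>h$ with $\nu(h')=\nu(h)/4000$. By (3) and Lemma 2(a), $n_0h'^2\le Cx\to0$. So Lemma 2 applies to all $\ell\in[h,h']$. The estimates below are uniform over these $\ell$.

Put $M=B/\nu(h)$, $a=\lfloor M/8\rfloor$ and $b=\lceil8000M\rceil$. The same two bounds on $\nu$ give $a=\Omega(k^{5/6})$ and $b=O(kx)=o(k)$.

**Step 2: a poor alternative stops just below $\ell$.** Let $Z(\ell)$ be the sum of $\xi_i(\ell)$ over the poor alternatives. Let $H(\ell)$ be the event that $Z(\ell)\le B/4$ and some poor alternative satisfies
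$$\ell-\varepsilon<\bar X_i(n_0)\le U_i(n_0)<\ell.\tag{9}$$
By (3), $\mathbb EZ(\ell)\le24ks^2/G^2=o(B)$.

For (9), it suffices that $\bar X_i(n_0)\in(\ell-\varepsilon,\ell-\varepsilon/2)$ and $S_i(n_0)<y/2$. By independence and (2), this has probability at least
$$\frac y{2s}\,\phi\Big(\frac{\sqrt{n_0}(G+\ell)}s\Big)\Big(\frac{0.24y}s\Big)^{n_0-1}\ge\Big(\frac y{7s}\Big)^{n_0}e^{-n_0G^2/s^2}\ge\frac{x^{-1/4}}k.$$
The first inequality uses $n_0\ell^2\to0$, and the second uses $7e<20$ and (7). The poor alternatives are independent, so $\Pr(H(\ell))\to1$.

**Step 3: the plateau alternatives stop lower.** Call a plateau alternative a *rival* if $\bar X(T(\ell))>\ell-\varepsilon$, and let $\rho$ be the probability of this event. A rival has, for some $n\ge n_0$, both $\bar X(n)\in(\ell-\varepsilon,\ell)$ and $S(n)<\varepsilon\sqrt n$.

For $n\le1/(30\varepsilon^2)$, this has probability at most $(e\varepsilon^2n)^{n/2}$ by (2). Successive bounds have ratio at most $e/\sqrt{30}<1/2$, so their sum is at most $2(\sqrt e\,y)^{n_0}\le2/(k\sqrt x)$.

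For larger $n$, we use $\Pr\{\bar X(n)>h/2\}\le e^{-nh^2/8}$. These bounds sum to at most $Ch^{-2}e^{-h^2/(240\varepsilon^2)}$, which is $o(k^{-2})$ by (8). Hence $b\rho=O(\sqrt x)\to0$.

**Step 4: exhausting the budget exactly.** Let $Y_r$ be the sum of $\xi_i(\ell)$ over $r$ plateau alternatives. We claim that, for large $k$ and every integer $z\in[B/2,B]$,
$$\sum_{r=a}^{b-1}\Pr\{Y_r=z,\text{ none of these }r\text{ is a rival}\}\ge\frac1{2\nu(h)}.\tag{10}$$
We have $\mathbb EY_a\le B/8$, $\mathbb EY_b\ge2B$ and $\operatorname{Var}Y_b\le Cb/h^4=o(B^2)$. Therefore $\Pr\{Y_a\le z<Y_b\}\ge3/4-o(1)$. Conditioning on the absence of rivals lowers this probability by at most $b\rho$.

Apply Lemma 3 to the law of $\xi(\ell)$ conditioned on not being a rival. Its mean is at most $(1+o(1))\nu(h)$, and its second moment is at most $C/h^4$. Lemma 2(b) and $\rho=o(1/n_0)$ allow $q=\kappa/n_0$. The error term is then $O(n_0^{7/2}k^{1/3-5/12})=o(1)$. Removing the conditioning costs a factor $(1-\rho)^r\ge1-b\rho$, which proves (10).

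**Step 5: choosing $m$.** Run $B$ steps of Stage 2 on the $m$ plateau alternatives and the poor alternatives alone. Let $E_m$ be the event that $\Lambda>0$ and that the largest final sample mean is positive and belongs to a poor alternative.

For a plateau alternative $j$ and $n_0\le n\le49/h^2$, define
$$F_{j,n}=\{h\le L_j(n)<h',\ \bar X_j(n)\le27h/28\}.$$
Since $\sum_n\Pr\{L_j(n)\ge h'\}=\nu(h')$, Lemma 2(c) gives $\sum_n\Pr(F_{j,n})\ge\nu(h)/4000$.

Condition on the stream of $j$, suppose that $F_{j,n}$ holds, and put $\ell=L_j(n)$. Suppose also that $H(\ell)$ holds, that none of the other $m-1$ plateau alternatives is a rival, and that their values $\xi_i(\ell)$ sum to
$$z=B-(n-n_0)-Z(\ell).$$
Here $z\in[B/2,B]$ because $49/h^2=o(B)$.

By (5), the run ends with $(J,n_J)=(j,n)$ and $\Lambda=\ell$. Every plateau sample mean is then at most $\ell-\varepsilon$; for $j$ this uses $\varepsilon\le h/28$. The poor alternative in (9) receives no further observation, so its sample mean exceeds $\ell-\varepsilon>0$. Thus $E_m$ occurs.

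These events are disjoint for different $(j,n)$. Summing over $j$, $n$ and $m$, and using independence and (10), we get
$$\sum_{m=a+1}^b\Pr(E_m)\ge a\cdot\frac{\nu(h)}{4000}\cdot\frac12\cdot\frac1{2\nu(h)}=\frac a{16000}.$$
Since $a/b\to1/64000$, some $m\le b$ has $\Pr(E_m)\ge\kappa$.

Now restore the best alternative and the fillers. Independently of $E_m$, all their first-stage indices are negative with probability at least $(1/2-o(1))\Phi(-1-\delta\sqrt{n_0})$. On both events, they are neither sampled in Stage 2 nor selected. ∎

**Theorem 1** *Fix $\delta\ge0$ and integers $c>n_0\ge2$, and let $N=ck$. For all large $k$,*
$$\kappa\,\Phi\Big(-1-\frac{\delta\sqrt{n_0}}{\bar\sigma}\Big)\frac{\bar\sigma\sqrt{\log k}}{n_0}\le\mathrm{EOC}_k^*(\delta)\le C\bar\sigma\sqrt{\frac{\log k}{n_0}}.\tag{11}$$
*The lower bound holds with all variances equal to $\bar\sigma^2$. In particular, EUCB is not EOC sample optimal. Both bounds also hold under Assumption 1 whenever $n_0=o(\sqrt{\log k})$.*

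*Proof.* For the lower bound, apply Lemma 4 with $\gamma=s=1$, $G=\sqrt w/(7n_0)$ and unit-variance fillers.

For the upper bound, let $D=\max_i\sup_{n\ge n_0}|\bar X_i(n)-\mu_i|$. Then $\Delta_{\hat i}\le2D$, and (1) gives $\Pr\{D\ge z\}\le2ke^{-n_0z^2/2}$. Integration proves the upper bound for every $n_0\ge2$. ∎

The same tail estimate shows that, for any event $A$,
$$\mathbb E[\Delta_{\hat i};A]\le4\sqrt w\Pr(A)+O(1/k).\tag{12}$$

## 4 SHARP BUDGET THRESHOLDS

### 4.1 The Threshold with a Fixed Gap

A larger first stage makes it less likely that the best alternative is overlooked. The next theorem gives the exact growth needed to offset the factor $\sqrt{\log k}$.

**Theorem 2** *Suppose that Assumption 1 holds and $N\sim\lambda k\log\log k$, where $\lambda>0$ and $\delta>0$ are fixed. Then*
$$\mathrm{EOC}_k^*(\delta)=(\log k)^{\frac12\left(1-p\lambda\delta^2/\bar\sigma^2\right)+o(1)}.$$
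*Hence it diverges if $\lambda<\bar\sigma^2/(p\delta^2)$ and vanishes if $\lambda>\bar\sigma^2/(p\delta^2)$.*

*Proof.* Since $n_0\sim p\lambda\log w$, the lower bound follows from (11). For the upper bound, fix $\tau\in(0,\delta)$ and consider four events:

1. $\bar X_1(n)\ge\mu_1-\delta+\tau$ for all $n\ge n_0$;
2. $\sum_{i\ge2}\xi_i(\mu_i+\tau)\le B/2$;
3. $\bar X_1(n)>\mu_1-\sigma_1k^{-1/4}$ for all $n\ge k$;
4. $L_1(k)<\mu_1-\sigma_1k^{-1/4}$.

Event 1 gives $\Lambda\ge\mu_i+\tau$ for all $i\ge2$. With event 2 and Lemma 1, this gives $n_1\ge B/2\ge k$. Events 3 and 4 then imply $U_1(n_1)\ge\bar X_1(n_1)>L_1(n_1)$. By Lemma 1, alternative 1 is the leader, and all other sample means are below $L_1(n_1)$. The selection is therefore correct.

By (1), event 1 fails with probability at most $e^{-n_0(\delta-\tau)^2/2}$. By (1), (3) and Chebyshev's inequality, events 2 and 3 fail with probability $O(1/k)$.

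For event 4, standardize alternative 1 and put $r_j=\lceil w\rceil^j$. At least $w/(5\log w)$ values of $j$ have $k^{1/4}\le r_j\le k^{1/2}$. Except with probability $O(wk^{-1/2})$, all of them satisfy $S(r_j)\le2$ and $W_{r_{j-1}}\le\sqrt{r_j}$. The events
$$\{W_{r_j}-W_{r_{j-1}}<-4\sqrt{r_j}\}$$
are independent, and each has probability at least $\Phi(-5)$. Any one of them then gives $U(r_j)<-r_j^{-1/2}\le-k^{-1/4}$. So event 4 fails with probability at most $e^{-\kappa w/\log w}$.

Thus $\Pr\{\hat i\ne1\}\le w^{-p\lambda(\delta-\tau)^2/2+o(1)}$. Apply (12) and let $\tau\downarrow0$. ∎

### 4.2 The Threshold without a Gap

To show that the constant 2 in Lemma 4 is sharp, we need two properties that hold for all configurations. Let $\mathcal R$ be the event that
$$|X_{i,n}-\mu_i|\le3\sigma_i\sqrt w\quad\text{and}\quad|\bar X_i(n)-\mu_i|\le3\sigma_i\sqrt{w/n}$$
for all $i$ and all $n\le N$. If $n_0\le w^2$, a union bound gives $\Pr(\mathcal R^c)=O(k^{-2})$. On $\mathcal R$ we have $S_i^2(n)\le18w$, and hence
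$$|U_i(n)-\mu_i|\le8\sqrt{w/n}.\tag{13}$$

**Lemma 5.** *If $n_0\le w^2$, then with probability $1-O(1/k)$ the final sample sizes satisfy $\max_in_i>n^*$, where $n^*=\lfloor\beta w/800\rfloor$.*

*Proof.* Put $u=\sqrt{192/\beta}$. By (3) and Chebyshev's inequality, $\sum_i\xi_i(\mu_i+u\sigma_i)\le B/2$ with probability $1-O(1/k)$.

A random walk with symmetric continuous increments stays positive for $n$ steps with probability $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. This is Sparre Andersen's formula (Feller 1971, Chapter XII). Changing the mean from $0$ to $u$ has a likelihood ratio with second moment $e^{nu^2}$. The Cauchy–Schwarz inequality therefore gives
$$\Pr\{\bar X(n)>u\text{ for all }n\le n^*\}\ge\frac{e^{-n^*u^2}}{4n^*}\ge\frac{k^{-1/4}}{4n^*}.$$

Let $I$ contain the $\lceil\sqrt k\rceil$ alternatives with the largest values of $\mu_i+u\sigma_i$. With probability $1-O(1/k)$, some $j\in I$ has $L_j(n^*)\ge\mu_j+u\sigma_j$.

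Suppose that both events hold and that all $n_i\le n^*$. Then $\Lambda\ge L_j(n^*)\ge\mu_i+u\sigma_i$ for all $i\notin I$. Lemma 1 gives $B\le B/2+|I|n^*$, which is false for large $k$. ∎

**Lemma 6.** *Suppose that $n_0\to\infty$ and $n_0\le w^2$. Delete any one alternative, and let $\Lambda'(t)$ be the level in the run on the others. Uniformly over integers $B/3\le t<B$,*
$$\Pr\{\Lambda'(t)-\Lambda'(t+1)>w/k\}=O(1/k).$$

*Proof.* Consider the state after $t$ steps, and put $\ell=\Lambda'(t)$. If $n_J-n_0\ge t/2$, then on $\mathcal R$, (4) and (13) give
$$U_J(n_J+1)\ge U_J(n_J)-44\sqrt w/t\ge\ell-w/k.$$
So $\Lambda'(t+1)\ge\ell-w/k$ in this case.

Otherwise, let
$$I=\{i\ne J:\ n_i>n_0,\ U_i(n_i-1)\le\mu_i+\sigma_i\}.$$
By (3), the variable $\sum_i\sum_{n\ge n_0}(n+1)\mathbf 1\{U_i(n)>\mu_i+\sigma_i\}$ has mean and variance $O(k)$. Since $t/k\to\infty$, it is at most $t/4$ except with probability $O(1/k)$. When this bound holds, $\sum_{i\in I}n_i\ge t/4$.

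Condition on $J$, $I$, the sample sizes, and all observations taken except the last one of each $i\in I$. By Lemma 1, the only constraints on the withheld observations are $U_i(n_i)<\ell$. They are therefore independent normals truncated to $(-\infty,z_i)$, where $z_i$ is the value that makes $U_i(n_i)=\ell$. Since $U_i(n_i-1)\ge\ell$, (4) gives
$$z_i\le U_i(n_i-1)\le\mu_i+\sigma_i.$$

Again by (4), the event $U_i(n_i)<\ell-w/k$ requires $X_{i,n_i}<z_i-n_iw/(2k)$. We have $\phi/\Phi\ge1/4$ on $(-\infty,1]$ and $\sigma_i\le1$, so its conditional probability is at most $e^{-n_iw/(8k)}$. The level falls by more than $w/k$ only if this happens for every $i\in I$. When $\sum_{i\in I}n_i\ge t/4$, that has conditional probability at most $e^{-tw/(32k)}\le1/k$. ∎

**Theorem 3** *Suppose that Assumption 1 holds, and put $\lambda_k=N\log\log k/(k\log k)$.*

(a) *If $\limsup\lambda_k<2/p$, then for every large $k$ some configuration in $\mathcal C_k(0)$ with a unique best alternative has*
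$$\Pr\{\Delta_{\hat i}>\bar\sigma/60\}\ge\kappa.$$
*If also $n_0\to\infty$, all its means can be taken in $[-\bar\sigma,\bar\sigma]$.*

(b) *If $\liminf\lambda_k>2/p$, then $\mathrm{EOC}_k^*(0)\to0$.*

*Proof.* (a) For some $\gamma<2$, we have $n_0\le\gamma w/\log w$ for large $k$. Apply Lemma 4 with
$$\delta=1/\sqrt{n_0},\qquad s=1/60,\qquad G=s\sqrt{1+\eta w/(4n_0^2)}.$$
Condition (7) holds because $\log(20s)<-1$, and $n_0G^2/s^2=n_0+\eta w/(4n_0)\to\infty$. If $n_0\to\infty$, we may instead take $G=s$ and fillers of mean $-1$.

(b) The upper bound in (11), which holds for every $n_0$, handles those $k$ with $n_0>w\log w$. We may therefore assume that $\gamma w/\log w\le n_0\le w\log w$ for some $\gamma>2$. Then $n^*=w^{2+o(1)}$.

Fix $\tau>0$, and call $i$ *overestimated* if $\bar X_i(n_i)\ge\mu_i+\tau$ at termination. We show that $\hat i$ is overestimated with probability $o(1/w)$.

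*The leader.* Fix $i$ and $n$ with $0\le n-n_0\le B/2$, and put $t=B-(n-n_0)$. By (5), the event $(J,n_J)=(i,n)$ requires
$$\Lambda'(t)<L_i(n)\le\Lambda'(t-1),$$
where $\Lambda'$ is the level with $i$ deleted. Given the other streams and the residuals of $i$, this confines $\bar X_i(n)$ to an interval. By Lemma 6, the interval has length at most $w/k$, except on an event of probability $O(1/k)$ that is independent of stream $i$.

On $[\mu_i+\tau,\infty)$, the density of $\bar X_i(n)$ is at most $\tau^{-1}e^{-n\tau^2/4}$. Hence
$$\Pr\{(J,n_J)=(i,n),\ i\text{ is overestimated}\}\le O(w/k)\,e^{-n\tau^2/4}.$$
For $n-n_0>B/2$, the same bound follows from (1). Summing over $i$ and $n$, the leader is overestimated with probability $O(we^{-n_0\tau^2/4})=o(1/w)$.

*The other alternatives.* Choose $\zeta>0$ with $\gamma(1/2-\zeta)>1$. By (2),
$$\Pr\{S_i(n)<\sigma_iw^{\zeta-1/2}\text{ for some }i\text{ and }n\ge n_0\}\le k^{1-\gamma(1/2-\zeta)+o(1)}=o(1/w).$$
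Exclude this event. At a further cost of $O(1/k)$, assume $\mathcal R$, the conclusion of Lemma 5, and $S_i(n)\le2$ for all $i$ and $n\ge n^*$.

On $\mathcal R$, an overestimated alternative has $\sigma_i/\sqrt{n_i}\ge\tau/(3\sqrt w)$. If it is not the leader, then
$$\bar X_i(n_i)<\Lambda-S_i(n_i)/\sqrt{n_i}\le\Lambda-\tau w^{\zeta-1}/3.$$
On the other hand, some $j$ has $n_j>n^*$. By Lemma 1, $U_j(n_j-1)\ge\Lambda$, so
$$\bar X_j(n_j)\ge\Lambda-\frac2{\sqrt{n^*}}-\frac{6\sqrt w}{n^*}=\Lambda-w^{-1+o(1)}.$$
For large $k$, no overestimated nonleader is therefore selected.

By (1), we also have $\bar X_1(n_1)>\mu_1-\tau$ except with probability $o(1/w)$. Thus $\Pr\{\Delta_{\hat i}>2\tau\}=o(1/w)$. By (12), $\mathrm{EOC}_k^*(0)\le2\tau+o(1)$, and $\tau$ is arbitrary. ∎

Theorem 3 also addresses good selection. For any fixed tolerance in $(0,\bar\sigma/60]$, the same threshold determines when the worst-case probability of good selection tends to one.

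### 4.3 Selection by the Largest Sample Size

We now keep both sampling stages and return $\tilde i\in\arg\max_in_i$. This is the selection rule studied by Bubeck et al. (2011) and Li et al. (2025b).

**Theorem 4** *Fix integers $c>n_0\ge2$ and let $N=ck$. Then*
$$\limsup_{k\to\infty}\ \sup_{\mathcal C_k(0)}\mathbb E[\Delta_{\tilde i}]\le\bar\sigma\Big(\sqrt{\frac\pi{2n_0}}+\frac{230}{\sqrt{c-n_0}}\Big),$$
*and, for every $\tau>0$,*
$$\limsup_{k\to\infty}\ \sup_{\mathcal C_k(0)}\Pr\Big\{\Delta_{\tilde i}>\tau+\frac{230\,\bar\sigma}{\sqrt{c-n_0}}\Big\}\le e^{-n_0\tau^2/(2\bar\sigma^2)}.$$

*Proof.* Let $D_1=\sup_{n\ge n_0}(\mu_1-\bar X_1(n))^+$. Since $n_{\tilde i}>n_0$, Lemma 1 gives $U_{\tilde i}(n_{\tilde i}-1)\ge\Lambda\ge\mu_1-D_1$. Hence
$$\Delta_{\tilde i}\le D_1+\big(U_{\tilde i}(n_{\tilde i}-1)-\mu_{\tilde i}\big).$$
By Lemma 5 and (13), with probability $1-O(1/k)$ the second term is at most $8\sqrt{w/n^*}\le230/\sqrt\beta$.

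That term is always at most $\max_i\sup_{n\ge n_0}(U_i(n)-\mu_i)^+$, whose second moment is $O(w)$ by (3). By the Cauchy–Schwarz inequality, the exceptional event contributes $O(\sqrt{w/k})$ to its mean. Applying (1) to $D_1$ proves both claims. ∎

Thus the modified procedure is EOC sample optimal. Under a gap $\delta>0$, the second bound shows that its PCS also stays away from zero whenever $c-n_0>(230\bar\sigma/\delta)^2$.

## 5 CONCLUSION

For normal alternatives with bounded variances and a proportional first stage, EUCB is not EOC sample optimal. We determined the sharp budget thresholds for its worst-case EOC with and without a mean gap. The difficulty lies in combining an estimated bonus with selection by the sample mean, and selection by the sample size removes it.

The results are asymptotic, and we have not optimized the constants other than the two thresholds. The plateau size in the counterexample is obtained by averaging, not by a formula. A divergent EOC needs a growing range of means, so Theorem 1 does not conflict with the bounded configurations tested by Huang et al. (2025). Theorem 3(a) shows that the same mechanism operates with bounded means.

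We have not determined the behavior exactly at the two thresholds. The EOC obtained by selecting the largest final confidence bound is another question for future work.

## REFERENCES

Bubeck, S., R. Munos, and G. Stoltz. 2011. "Pure Exploration in Finitely-Armed and Continuous-Armed Bandits". *Theoretical Computer Science* 412(19):1832–1852.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10(3):251–270.

Chick, S. E., and K. Inoue. 2001. "New Two-Stage and Sequential Procedures for Selecting the Best Simulated System". *Operations Research* 49(5):732–743.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Volume II. 2nd ed. New York: Wiley.

Hong, L. J., G. Jiang, and Y. Zhong. 2022. "Solving Large-Scale Fixed-Budget Ranking and Selection Problems". *INFORMS Journal on Computing* 34(6):2930–2949.

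Huang, S., G. Jiang, C. Li, and Y. Zhong. 2025. "Enhanced Upper Confidence Bound Procedure for Large-Scale Ranking and Selection". In *Proceedings of the 2025 Winter Simulation Conference*.

Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-Zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.

Lattimore, T., and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge: Cambridge University Press.

Li, Z., W. Fan, and L. J. Hong. 2025a. "The (Surprising) Sample Optimality of Greedy Procedures for Large-Scale Ranking and Selection". *Management Science* 71(2):1238–1259.

Li, Z., W. Fan, and L. J. Hong. 2025b. "UCB for Large-Scale Pure Exploration: Beyond Sub-Gaussianity". *arXiv preprint* arXiv:2511.22273.

McDonald, D. R. 1980. "On Local Limit Theorem for Integer-Valued Random Variables". *Theory of Probability and Its Applications* 24(3):613–619.

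Wu, D., and E. Zhou. 2018. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". *arXiv preprint* arXiv:1811.12183.
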